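# Selection into Many Exchangeable Groups without Excluded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng and Sun (2025) correct peer effect estimates for two-sided selection into groups. They use exchangeability to simplify the correction and an excluded variable to identify the model. We ask what exchangeability identifies when there is no excluded variable. Suppose that cutoffs equal their large-market limits and that the preference and qualification rankings of the groups are known. Suppose also that one group leads $m$ others in both rankings while enrolling at most a constant multiple of their average. For all but an exponentially small set of arrays of group-level regressors, the identified set for their coefficients then has diameter $O((\log m)^{3/2}/m)$, and $O(1/m)$ if selection is one-sided. Covariates may be absent or endogenous. Both orders are attained in the worst case. Under moment conditions, a linear IV estimator whose instrument solves a linear program attains the minimax rate.

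## 1 Introduction

Students choose schools and schools choose students, so a comparison of outcomes across schools mixes the effects of peers and resources with selection. Sheng and Sun (2025) model this sorting as a many-to-one matching. They show that if the unobservables are exchangeable across groups, the selection bias is one symmetric function of preference and qualification indices. Their rank condition requires the regressors to vary when those indices are held fixed, and they propose a continuous excluded variable to meet it. If the covariates do not vary and the qualification indices are distinct, the indices reveal the group, and the condition fails for every group-level regressor.

This paper asks how much exchangeability identifies in that situation. We study a linear outcome equation with constant coefficients on group-level regressors, such as peer averages or school inputs. As in their identification analysis, the cutoffs are at their limits and the indices are known, although we use only their rankings. We need no excluded variable, no independence between covariates and unobservables, and no smoothness of the selection function. We obtain three results.

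First, we bound the selection bias of any weighted comparison of groups. Call a group an *anchor* for a set of other groups if it is at least as attractive and at least as easy to enter as each of them. Call a set of groups a *quadrant* if it consists of those whose two indices exceed two thresholds. The bias is at most proportional to the anchor's share times the largest imbalance of the weights on a quadrant or a single group. Weights that are balanced on quadrants are therefore nearly valid instruments when the anchor's share is small.

Second, we find the order of the identified set. Suppose an anchor for $m$ groups enrolls at most a constant multiple of their average. For every pair of rankings, and for all regressors outside an exponentially small set, the diameter is $O((\log m)^{3/2}/m)$. With one-sided selection it is $O(1/m)$. We construct markets with an outside option in which these orders are attained. In the worst case, selective admission thus costs a factor of exactly the order $(\log m)^{3/2}$. Some dominance is necessary: if no group leads another in both rankings, nothing is identified.

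Third, under the same conditions and bounded moments, a linear IV estimator has error of order $n^{-1/2}$ plus the diameter bound. This is the minimax rate. The estimator is $\sqrt n$-asymptotically normal when the second term is negligible. A large number of groups, which makes a control function hard to estimate, is here the source of identification.

Our work relates to the literature on selection without exclusion restrictions. Lee (2009) and Honoré and Hu (2020) derive bounds from nested outcome distributions in binary selection, using regressors that are independent of the unobservables. Kim (2026) identifies multinomial selection models without excluded variables, and adapts Sheng and Sun's symmetric approximation, but relies on continuous exogenous covariates. Dahl (2002) assumes index sufficiency, and Altonji and Mansfield (2018) rely on linear restrictions. Our bounds hold at a single covariate value and impose none of these conditions.

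Several ingredients have precedents. Altonji and Matzkin (2005) use exchangeability for identification in panels. That exchangeable shocks order choice probabilities is the rank-order property of Manski (1975), Goeree, Holt, and Palfrey (2005), and Fox (2007). Our inequality goes further by obtaining cancellation among groups that are not ordered, and it has the form of the Koksma–Hlawka inequality in numerical integration. In the one-sided case our instrument resembles the differencing of Ahn and Powell (1993) and Yatchew (1997). Harshaw et al. (2024) apply discrepancy theory to the design of experiments.

The exponent $3/2$ comes from Tusnády's problem on balancing points in rectangles, where the upper bound is due to Nikolov (2017) and the lower bound to Wei (2026). We cite the former and adapt Wei's argument to real weights. We claim no new result on that problem. Our contribution is to show that it governs selection bias.

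Section 2 sets out the model, and Section 3 bounds the selection bias. Sections 4 and 5 treat identification and estimation, and Section 6 concludes. The proofs are in the Supplemental Appendix.

## 2 Model

### 2.1 Social Interactions

Individual $i$ joins a group $g_i\in\mathcal G=\{1,\dots,G\}$ or stays out ($g_i=0$). If she joins a group, we observe

$$y_i=X_{g_i}'\gamma+\epsilon_i. \tag{2.1}$$

The vectors $X_g\in[-1,1]^d$ are observed and nonrandom. In a linear-in-means model with large groups (Manski, 1993), $X_g$ collects the mean outcome and mean characteristics of group $g$, and $\gamma$ collects the endogenous and contextual effects. Section 5 allows realized averages.

The error may depend arbitrarily on the covariates $z_i$, so it absorbs the intercept and all effects of own characteristics. Groups affect outcomes only through $X_g$.

### 2.2 Group Formation

Individual $i$ receives utility $\tau_g(z_i)+\xi_{ig}$ from group $g$ and qualifies for it if $\iota_g(z_i)+\eta_{ig}\ge0$. The qualification index $\iota_g$ is net of the deterministic limiting cutoff of Azevedo and Leshno (2016), and equals $+\infty$ if the group admits everyone. The market is *one-sided* if all groups admit everyone.

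Staying out yields $\xi_{i0}\in[-\infty,\infty)$. The individual joins the best group for which she qualifies, provided that it is better than staying out.

**Assumption 1 (Exchangeability).** Conditional on $(z_i,\epsilon_i,\xi_{i0})$, the pairs $(\xi_{ig},\eta_{ig})$, $g\in\mathcal G$, are exchangeable and have a joint density. In addition, $\mathbb E[|\epsilon_i|\mid z_i]<\infty$.

Apart from integrability, this follows from Assumptions 2(iii) and 4 of Sheng and Sun (2025). It drops their independence between covariates and unobservables.

## 3 Selection Bias

Until Section 5 we fix a covariate value $z$, condition on $z_i=z$, and suppress $z$ from the notation. Write $P_g=\Pr(g_i=g)$.

Group $a$ *dominates* group $g$ if $\tau_a\ge\tau_g$ and $\iota_a\ge\iota_g$. A *quadrant* is a set $Q=\{g:\tau_g\ge s,\ \iota_g\ge t\}$. For weights $c\in\mathbb R^G$, set $c_0=0$ and define the quadrant discrepancy

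$$\|c\|_{\mathcal Q}=\max_Q\Big|\sum_{g\in Q}c_g\Big|.$$

It depends on the indices only through their rankings.

### 3.1 Latent Lotteries

The role of quadrants is clearest when the shocks are conditionally i.i.d., as in logit and probit models with individual effects.

**Proposition 3.1 (Latent lottery).** *Suppose that, given $(\epsilon_i,\xi_{i0})$ and a latent variable $\omega_i$, the pairs $(\xi_{ig},\eta_{ig})$ are i.i.d. with a density. Then there are weights $\nu_Q\ge0$, depending on $(\epsilon_i,\xi_{i0},\omega_i)$, such that*

$$\Pr(g_i=g\mid\epsilon_i,\xi_{i0},\omega_i)=\sum_{Q\ni g}\nu_Q,\qquad g\in\mathcal G.$$

It is as if the individual selected quadrant $Q$ with probability $|Q|\nu_Q$ and were then assigned within it by a fair lottery. Selection on $\epsilon_i$ operates only through the choice of quadrant.

### 3.2 A Bound under Exchangeability

Finitely many exchangeable shocks need not be conditionally i.i.d., and we do not know whether Proposition 3.1 extends to them. The following consequence does extend, at the cost of one extra term.

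**Theorem 3.1 (Bias bound).** *Let Assumption 1 hold. Suppose group $a$ dominates every group in $\mathcal D\subseteq\mathcal G\setminus\{a\}$, and let $c$ vanish outside $\mathcal D$. For every $\varphi$ with $\mathbb E|\varphi(\epsilon_i)|<\infty$,*

$$\big|\mathbb E[c_{g_i}\varphi(\epsilon_i)]\big|\le\big(\|c\|_{\mathcal Q}+\|c\|_\infty\big)\,\mathbb E\big[|\varphi(\epsilon_i)|\,1\{g_i=a\}\big]. \tag{3.1}$$

With $\varphi(e)=e$, the left side sums share-weighted selection biases over all of $\mathcal D$. The right side involves the share of only one group.

**Example 3.1.** Consider a one-sided market with $d=1$ and $\tau_a>\tau_1>\dots>\tau_m$, where $m$ is even. Pair adjacent groups and set $c_{2k-1}=-c_{2k}=(X_{2k-1}-X_{2k})/2$. A quadrant splits at most one pair, so

$$|\mathbb E[c_{g_i}\epsilon_i]|\le 2P_a\,\mathbb E[|\epsilon_i|\mid g_i=a].$$

The shares decrease along the ranking (Step 1 of the proof of Theorem 3.1). Hence $\mathbb E[c_{g_i}X_{g_i}]$ is within $P_a$ of $\sum_kP_{2k}(X_{2k-1}-X_{2k})^2/2$. Suppose all shares are of order $1/m$ and paired groups typically differ in $X_g$. The gap between the school attended and its partner is then an instrument with a first stage of order one and a bias of order $1/m$.

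## 4 Identification

Let $\Gamma$ be the set of $\gamma$ for which some distribution satisfying Assumption 1 reproduces the observed law of $(g_i,y_i1\{g_i\ne0\})$, given $X$ and the indices. Further covariate values can only shrink this set. Define

$$D_m=\begin{cases}1&\text{in a one-sided market,}\\(\log m)^{3/2}&\text{otherwise.}\end{cases}$$

For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute entry.

**Assumption 2 (Anchor).** A group $a$ dominates a set $\mathcal D$ of $m\ge3$ other groups, and $m^{-1}\sum_{g\in\mathcal D}P_g\ge\rho P_a>0$.

**Assumption 3 (Rank).** For constants $\delta\in(0,1]$ and $L$, there are vectors $c_g\in[-1,1]^d$, $g\in\mathcal D$, such that for every quadrant $Q$,

$$\Big\|\sum_{g\in Q\cap\mathcal D}c_g\Big\|_\infty\le LD_m,\qquad \Big\|\sum_{g\in Q\cap\mathcal D}(c_gX_g'-\delta I_d)\Big\|_\infty\le\frac{\delta\rho m}{4d}. \tag{4.1}$$

Neither assumption involves unobservables. A natural anchor is a nearby school with ample seats. Condition (4.1) is a linear program with $O(d^2m^2)$ constraints.

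For large $m$, condition (4.1) fails for the dummy of a single school. It also fails when the mean outcome is an affine function of the mean characteristics, which is the reflection problem. The next result shows that failure is rare.

**Proposition 4.1 (Generic rank).** *For every $(d,\rho,B)$ there are constants $(\delta,L,C)$ with the following property. Take any indices and any $m\ge C$. Draw the $X_g$, $g\in\mathcal D$, independently from any densities on $[-1,1]^d$ that are bounded by $B$. Then Assumption 3 holds with probability at least $1-e^{-m/C}$.*

The random draw only measures the size of the exceptional set. In the theorem below, the distribution of the unobservables may depend on the realized $X$ in any way.

**Theorem 4.1 (Diameter of the identified set).** *Let Assumptions 1–3 hold, and let $\sigma$ be the mean absolute deviation of $y_i$ around its mean in group $a$. There is a constant $C$, depending only on $(d,\rho,\delta,L)$, such that for $m\ge C$,*

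$$\operatorname{diam}\Gamma\le C\sigma D_m/m.$$

### 4.1 Sharpness

**Theorem 4.2 (Lower bound).** *Let $d=1$, $m\ge3$, and $G=m+1$. There is a universal $\kappa>0$ such that, for each $m$, some pair of strict rankings headed by the same group $a$ has the following property. For all finite indices with these rankings and every $X\in[-1,1]^G$, there is a distribution of the data that satisfies Assumption 2 with $\rho=1/2$, has $\sigma\le2$, and has*

$$\Gamma\supseteq\big[-\kappa(\log m)^{3/2}/m,\ \kappa(\log m)^{3/2}/m\big].$$

*In a one-sided market, the same holds for every strict preference ranking with the interval $[-\kappa/m,\kappa/m]$.*

The construction uses an outside option and treats $X$ as a given array. It covers every $X$, including those that satisfy Assumption 3, so the order in Theorem 4.1 cannot be improved. We do not claim that the logarithmic factor is needed for every pair of rankings.

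**Proposition 4.2 (No dominance).** *Let Assumption 1 hold. If no group dominates another, then $\Gamma=\mathbb R^d$.*

This is the case in which every more attractive school is harder to enter.

## 5 Estimation

We now let $z_i$ have any distribution. Let $\mathcal Z$ be a set of covariate values at which Assumptions 2 and 3 hold with common $(m,\rho,\delta,L)$. The anchor $a(z)$, the set $\mathcal D(z)$, and the weights $c_g(z)$ may vary measurably with $z$. Define $c_i=c_{g_i}(z_i)$ if $z_i\in\mathcal Z$ and $g_i\in\mathcal D(z_i)$, and $c_i=0$ otherwise.

To cover realized peer averages, let the outcome be $y_i=\hat X_i'\gamma_0+\epsilon_i$. The instrument is built from a nonrandom approximation $X_g$ to $\hat X_i$, such as the averages of an independent earlier cohort. Equation (2.1) is the case $\hat X_i=X_{g_i}$. Sums below run over individuals who join a group. The estimator is

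$$\hat\gamma=\Big(\sum_ic_i\hat X_i'\Big)^{-1}\sum_ic_iy_i.$$

**Assumption 4 (Sampling).** Let $n,m\to\infty$ with $(d,\rho,\delta,L)$ fixed.

(i) For each $n$, the vectors $(z_i,g_i,\epsilon_i)$, $i\le n$, are i.i.d.

(ii) $\Pr(z_i\in\mathcal Z,\ g_i\in\mathcal D(z_i))$ is bounded away from zero.

(iii) On $g_i\ne0$, $\mathbb E[\epsilon_i^4\mid z_i,g_i]$ is uniformly bounded and $\mathbb E[\epsilon_i^2\mid z_i,g_i]$ is uniformly bounded away from zero.

(iv) $n^{-1}\sum_i\|\hat X_i-X_{g_i}\|=o_p(1)$.

**Theorem 5.1 (Rate and asymptotic distribution).** *Under Assumptions 1 and 4, with Assumptions 2 and 3 holding on $\mathcal Z$,*

$$\hat\gamma-\gamma_0=O_p(n^{-1/2}+D_m/m).$$

*If also $\sqrt nD_m/m\to0$, then $\sqrt n\,\Omega_n^{-1/2}M_n(\hat\gamma-\gamma_0)\overset d\to N(0,I_d)$, where $M_n=\mathbb E[c_iX_{g_i}']$ and $\Omega_n=\mathbb E[c_ic_i'\epsilon_i^2]$.*

**Theorem 5.2 (Minimax rate).** *Take the indices and any $X$ from Theorem 4.2, with a single covariate value and outcome equation (2.1). For every estimator $\tilde\gamma$ based on $n$ i.i.d. observations, there is a structure satisfying Assumptions 1, 2, and 4(ii)–(iii) with universal constants under which*

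$$\Pr\Big(|\tilde\gamma-\gamma_0|\ge\tfrac14\big(n^{-1/2}+\kappa D_m/m\big)\Big)\ge\tfrac14.$$

The estimator requires no estimate of the choice probabilities or the selection function, and its rate does not depend on the dimension of $z_i$.

## 6 Conclusion

Exchangeability restricts how selection can differ across groups. Given an anchor of moderate share and generic group-level regressors, this restriction determines the coefficients up to order $1/m$ in one-sided markets and $(\log m)^{3/2}/m$ in two-sided markets. Neither order can be improved in the worst case.

We have taken the rankings as known and the cutoffs as deterministic. Recovering the rankings from enrollment alone requires further assumptions, such as those of He, Sinha, and Sun (2024), and we do not analyze the resulting estimation error.

# Supplemental Appendix

## S.A Proofs

**Notation.** We drop the subscript $i$ from the shocks. Let

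$$U_{hg}=\begin{cases}\tau_g+\xi_h&\text{if }\iota_g+\eta_h\ge0,\\-\infty&\text{otherwise,}\end{cases}$$

be the value that group $g$ would have if it received the shocks of group $h$. Put $V_{-h}=\max\{\xi_0,\max_{k\ne h}U_{kk}\}$, so that $g_i=h$ exactly when $U_{hh}>V_{-h}$. Under Assumption 1, finite values built from different shocks are almost surely distinct.

Products and functions of vectors are taken coordinatewise. Let $\mathcal C\subset\mathbb R^G$ be the cone generated by the quadrant indicators $1_Q$. It is closed and contains the constant vector $1$. It is also closed under products, because an intersection of quadrants is a quadrant. The constant $C$ may change from line to line.

### S.A.1 Proofs in Section 3

**Proof of Proposition 3.1.** Condition on $(\epsilon_i,\xi_0,\omega_i)$. Let $H_g(u)=\Pr(U_{gg}\le u)$ and $H=\prod_gH_g$. These functions are continuous on $\mathbb R$. Put $u_*=\max\{\xi_0,\inf\{u:H(u)>0\}\}$.

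The set $\{g:U_{1g}>u\}$ is a random quadrant, and $1-H_g(u)=\Pr(U_{1g}>u)$. Hence $(1-H_g(u))_g\in\mathcal C$. For $u>u_*$, the series $-\log H_g=\sum_{k\ge1}(1-H_g)^k/k$ then shows that $(-\log H_g(u))_g\in\mathcal C$. Integration by parts gives

$$\Pr(g_i=g,\ U_{gg}>u)=\int_u^\infty H\,d\log H_g=-H(u)\log H_g(u)-\int_u^\infty\log H_g\,dH.$$

As a vector indexed by $g$, the right side lies in $\mathcal C$. Letting $u\downarrow u_*$ proves the claim. ∎

**Proof of Theorem 3.1.** Condition on $(\epsilon_i,\xi_0)$. Let $p_g$ be the conditional probability of joining $g$, and let $m=|\mathcal D|$. It suffices to prove

$$\Big|\sum_gc_gp_g\Big|\le(\|c\|_{\mathcal Q}+\|c\|_\infty)\,p_a, \tag{S.1}$$

since multiplying by $|\varphi(\epsilon_i)|$ and integrating gives (3.1).

For $h\in\mathcal D$, define the random quadrant $Q_h=\{g:U_{hg}>V_{-h}\}$. We have $h\in Q_h$ exactly when $g_i=h$. By dominance, $a\in Q_h$ whenever $Q_h$ meets $\mathcal D$.

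*Step 1: $\Pr(a\in Q_h)\le p_a$.* Suppose $a\in Q_h$, and swap the shocks of $a$ and $h$. Group $a$ now has value $U_{ha}>V_{-h}$. Group $h$ has value $U_{ah}\le U_{aa}\le V_{-h}$, and every other option has value at most $V_{-h}$. So $a$ is chosen after the swap, and the claim follows from exchangeability. In particular, $p_h\le p_a$.

*Step 2: $\sum_{g\in\mathcal D}|p_g-\Pr(g\in Q_h)|\le p_a$.* The term $g=h$ is zero. For $g\ne h$, let $W_g=\max\{\xi_0,\max_{k\ne g,h}U_{kk}\}$ and define

$$A_g=\{U_{gg}>\max(W_g,U_{hh})\},\qquad B_g=\{U_{gg}>\max(W_g,U_{hg})\}.$$

Then $\Pr(A_g)=p_g$. Swapping the shocks of $g$ and $h$ shows that $\Pr(B_g)=\Pr(g\in Q_h)$. Up to null sets, the following hold.

- On $A_g\setminus B_g$, group $g$ is chosen and $U_{hg}>U_{gg}=V_{-h}$, so $g\in Q_h$.
- On $B_g\setminus A_g$, we have $U_{hh}>U_{gg}>W_g$. Thus $h$ is chosen, $g$ is second best, and $h\in Q_h$.

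As $g$ ranges over $\mathcal D\setminus\{h\}$, all these events are disjoint and contained in $\{a\in Q_h\}$. Step 1 gives the claim.

*Step 3.* Fix any $h\in\mathcal D$ and write

$$\sum_gc_gp_g=\mathbb E\Big[\sum_{g\in Q_h}c_g\Big]+\sum_{g\in\mathcal D}c_g\big(p_g-\Pr(g\in Q_h)\big).$$

The sum inside the expectation vanishes unless $a\in Q_h$. By Step 1, the first term is at most $\|c\|_{\mathcal Q}\,p_a$ in absolute value. By Step 2, the second is at most $\|c\|_\infty p_a$. This proves (S.1). ∎

### S.A.2 Proofs in Section 4

The proofs use Lemmas S.A.1 and S.A.2, which appear at the end of this subsection.

**Proof of Proposition 4.1.** Set $\delta=(2^{d+1}\pi e^2B)^{-1}$. Since $B\ge2^{-d}$, we have $\delta<1$.

*Step 1: one subset.* Fix $N$ of the groups in $\mathcal D$, and let $X$ denote their $N\times d$ regressor matrix. Define

$$K=\{c\in[-1,1]^N:\|c\|_{\mathcal Q}\le C_0D_m\},\qquad h(x)=\max_{c\in K}c'x.$$

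By Lemma S.A.1, $K+\mathbb Z^N=\mathbb R^N$, so $\operatorname{vol}K\ge1$. The Blaschke–Santaló inequality bounds the product of the volumes of a symmetric convex body and its polar by the squared volume of the Euclidean unit ball. Therefore

$$\operatorname{vol}\{x:h(x)\le1\}\le(2\pi e/N)^N.$$

If $\|b\|_\infty=1$, the coordinates of $Xb$ are independent with densities at most $2^{d-1}B$. Hence

$$\Pr(h(Xb)\le2\delta N)\le(2^{d-1}B\cdot4\pi e\delta)^N=e^{-N}.$$

Moreover, $|h(Xb)-h(X\tilde b)|\le N\|b-\tilde b\|_1$. Take a union bound over a finite $\delta$-net, in the $l_1$ norm, of $\{\|b\|_\infty=1\}$. With probability at least $1-Ce^{-N}$, we obtain $h(Xb)\ge\delta N\|b\|_\infty$ for all $b$.

The map $b\mapsto h(Xb)$ is the support function of $X'K$. On this event, $X'K$ therefore contains $\delta N$ times each coordinate vector. This gives vectors $c_g\in[-1,1]^d$ whose $d$ coordinate sequences lie in $K$ and which satisfy $\sum_g(c_gX_g'-\delta I_d)=0$ on the subset.

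*Step 2: a grid of subsets.* Let $k=\lceil40d/(\delta\rho)\rceil$ and $m\ge k$. Order $\mathcal D$ by $\tau$, breaking ties arbitrarily, and cut it into $k$ consecutive blocks of size at most $2m/k$. Do the same for $\iota$. The intersections form $k^2$ cells.

Apply Step 1 to each cell with at least $m/k^3$ members. Set $c_g=0$ on the remaining cells, which contain at most $m/k$ groups in total. The construction fails with probability at most $Ck^2e^{-m/k^3}$, which is of the required form for large $m$.

The first inequality in (4.1) holds with $L=k^2C_0$. A quadrant can split only cells that lie in one block of each ordering, and those blocks contain at most $4m/k$ groups. The entries of $c_gX_g'-\delta I_d$ are at most 2 in absolute value. So the second norm in (4.1) is at most $10m/k\le\delta\rho m/(4d)$. ∎

**Proof of Theorem 4.1.** Set $c_g=0$ outside $\mathcal D$, and write $P_{\mathcal D}=\sum_{g\in\mathcal D}P_g$. Apply Theorem 3.1 with $\varphi=1$ to each entry of $(c_gX_g'-\delta I_d)1\{g\in\mathcal D\}$. For $m\ge8d/(\delta\rho)$,

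$$\big\|\mathbb E[c_{g_i}X_{g_i}']-\delta P_{\mathcal D}I_d\big\|_\infty\le\Big(\frac{\delta\rho m}{4d}+2\Big)P_a\le\frac{\delta P_{\mathcal D}}{2d}.$$

Thus, for every unit vector $b$,

$$b'\,\mathbb E[c_{g_i}X_{g_i}']\,b\ge\delta P_{\mathcal D}/2\ge\delta\rho mP_a/2. \tag{S.2}$$

Theorem 3.1 also gives $\|\mathbb E c_{g_i}\|\le CD_mP_a$. For large $m$, the matrix $M=\mathbb E[c_{g_i}(X_{g_i}-X_a)']$ therefore has smallest singular value at least $\delta\rho mP_a/4$.

Let $\mu=\mathbb E[y_i\mid g_i=a]$ and $\gamma\in\Gamma$. Apply Theorem 3.1 to a structure that rationalizes $\gamma$, with $\varphi(e)=e+X_a'\gamma-\mu$. This yields

$$\big\|\mathbb E[c_{g_i}(y_i-\mu)]-M\gamma\big\|\le CD_m\sigma P_a.$$

The expectation does not depend on $\gamma$. Any two elements of $\Gamma$ thus satisfy $\|M(\gamma-\tilde\gamma)\|\le2CD_m\sigma P_a$, and the result follows. ∎

**Proof of Theorem 4.2.** *Step 1: representing the regressor.* In the two-sided case, rank $m$ groups as in Lemma S.A.2 and place $a$ above them in both rankings. Every nonempty quadrant contains $a$, and $\{a\}$ is a quadrant. On the $m$ groups, linear programming duality gives

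$$\min\Big\{\sum_Q|\beta_Q|:X=\sum_Q\beta_Q1_Q\Big\}=\max\{c'X:\|c\|_{\mathcal Q}\le1\}\le Cm/D_m.$$

We can correct the value at $a$ using $1_{\{a\}}$. Hence $X=\sum_Q\beta_Q1_Q$ on all of $\mathcal G$, with $\sum_Q|\beta_Q|\le A:=C_1m/D_m$ for a universal $C_1$. In the one-sided case, successive differences give such a representation with $\sum_Q|\beta_Q|\le2G$, so the same bound holds. Set $\Delta=1/(24A)$ and $\kappa=1/(24C_1)$.

*Step 2: a family of vectors in $\mathcal C$.* Define

$$V=6\Delta\sum_Q|\beta_Q|1_Q,\qquad F=(1-2V)^{-1}.$$

Then $0\le V\le1/4$ and $1\le F\le2$. Geometric series show that $F$ and $(1-V)^{-1}$ lie in $\mathcal C$.

Let $\phi(e)=1/(\pi\cosh e)$, a density with mean zero and variance $\pi^2/4$. Expand

$$\frac{\phi(e+t)}{\phi(e)}=\frac1{\cosh t+\tanh e\,\sinh t}=1+\sum_{k\ge1}b_k(e)t^k.$$

For complex $|t|\le1/2$, the denominator is within $\exp(1/2)-1<2/3$ of one. Cauchy's estimate gives $|b_k(e)|\le3\cdot2^k\le6^k$.

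Let $|\gamma|\le\Delta$. Expanding the powers into products of quadrant indicators shows that $V^k+b_k(e)(\gamma X)^k\in\mathcal C$. Since $F(1-\sum_{k\ge1}V^k)=(1-V)^{-1}$,

$$F\,\frac{\phi(e+\gamma X)}{\phi(e)}=(1-V)^{-1}+F\sum_{k\ge1}\big(V^k+b_k(e)(\gamma X)^k\big)\in\mathcal C.$$

Collecting terms gives measurable functions $w_Q(e)\ge0$, indexed by the nonempty quadrants, such that

$$\sum_{Q\ni g}w_Q(e)=F_g\,\phi(e+\gamma X_g)/F_a,\qquad g\in\mathcal G.$$

Taking $g=a$ shows that $w$ is a joint probability density for a pair $(\epsilon_i,Q)$.

*Step 3: the structure.* Draw $(\epsilon_i,Q)$ from $w$, set $\xi_0=0$, and independently draw $J$ uniformly from $\mathcal G$. Draw $(\xi_J,\eta_J)$ from a density on the set where $\{g:U_{Jg}>0\}=Q$, which has nonempty interior. Draw the other pairs i.i.d. from a density on $\{\xi<-\tau_a\}$. Neither density depends on $J$, so Assumption 1 holds.

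The individual joins $J$ if $J\in Q$ and otherwise stays out. The density of $(g_i,y_i)$ at $(g,y)$, $g\ne0$, is therefore $F_g\phi(y)/(GF_a)$. It is the same for all $|\gamma|\le\Delta$. It has $P_g/P_a\ge1/2$ and $\sigma\le\pi/2$. ∎

**Proof of Proposition 4.2.** Fix any $\gamma$. Draw $(g,y)$ from the observed law and set $\epsilon_i=y-X_g'\gamma$, or $\epsilon_i=0$ if $g=0$. Set $\xi_0=0$.

Every singleton is a quadrant. We can therefore draw all pairs i.i.d. from a density on the set where $\{h:\tau_h+\xi>0,\ \iota_h+\eta\ge0\}$ equals $\{g\}$, or is empty if $g=0$. Assumption 1 holds and $g_i=g$, so $\gamma\in\Gamma$. ∎

**Lemma S.A.1 (Rounding).** *There is a universal $C_0$ with the following property. For $m\ge3$, any $N\le m$ groups, and any $x\in\mathbb R^N$, some $b$ with $b_g\in\{\lfloor x_g\rfloor,\lceil x_g\rceil\}$ satisfies $\|x-b\|_{\mathcal Q}\le C_0D_m$.*

**Proof.** Breaking ties only adds quadrants, so assume that the rankings are strict. Nikolov (2017, Theorem 1) shows that any set of at most $m$ points in the plane has a $\pm1$ signing whose sum over every quadrant is $O((\log m)^{3/2})$. In a one-sided market, alternating signs give sums of at most one.

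Lovász, Spencer, and Vesztergombi (1986) show that if every restriction of a set system has a signing with all absolute sums at most $D$, then every vector in $[0,1]^N$ can be rounded to $\{0,1\}^N$ with error at most $D$ on each set. Apply this to the nonzero fractional parts of $x$. ∎

The next lemma follows the method of Wei (2026), who treats $\pm1$ weights by revealing one coordinate digit by digit and tracking an oscillation potential. The last step is the extraction argument of Elton (1983). We give a full proof because we need all real weights.

**Lemma S.A.2.** *There is a universal $C$ such that, for every $m\ge3$, some pair of strict rankings of $m$ groups satisfies*

$$\|c\|_1\le Cm(\log m)^{-3/2}\|c\|_{\mathcal Q}\qquad\text{for all }c\in\mathbb R^m.$$

**Proof.** Each $c_g$ is a signed sum of four quadrant sums, so we may assume that $m$ is large. Let $N=3^k$ satisfy $4m\le N<12m$. Give group $g\le N$ the indices $\tau_g=-g$ and $\iota_g=Y_g$, where the $Y_g$ are i.i.d. uniform on $[0,1)$.

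Set $\alpha=1/400$ and $\beta=\alpha^2/900$. Let $q\ge1/\alpha$ be a universal integer chosen in Step 3. Let $M$ be the largest power of 3 not exceeding $\beta^2k/(8\log 3q)$, and put $\ell=k-\log_3M\ge k/2$.

For $0\le j\le\ell$, partition the labels into *windows* of $3^jM$ consecutive labels, and partition $[0,1)$ into *strips* of length $3^{-j}$. A level-$j$ *box* $R=J\times S$ contains the groups in window $J$ whose $Y_g$ lies in strip $S$. There are $N/M$ boxes at each level, and their counts satisfy $\mathbb EN_R^2\le2M^2$. By Jensen's and Markov's inequalities, the event

$$\mathcal E=\Big\{\sum_{j<\ell}\ \sum_{R\text{ at level }j}N_R^{3/2}\le4\ell N\sqrt M\Big\}$$

has probability at least $1/2$.

*Step 1: the potential.* Fix $c\in[-1,1]^N$ with $\|c\|_1\ge\alpha N$. For a strip $S=[s,s')$ and a label $t$, define

$$f_S(t)=\tfrac12\sum_{g\le t}c_g\big(1\{Y_g\ge s\}+1\{Y_g\ge s'\}\big).$$

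Let $\Phi_j$ be the sum of $\max_Jf_S-\operatorname{avg}_Jf_S$ over the level-$j$ boxes. Since $|f_S|\le\|c\|_{\mathcal Q}$, we have $0\le\Phi_j\le2\|c\|_{\mathcal Q}N/M$. Let $\mathcal F_j$ be generated by the first $j$ ternary digits of all the $Y_g$.

Take a level-$j$ strip $S$ and a level-$(j+1)$ window $J$ with consecutive thirds $J_1,J_2,J_3$. The average of $f$ over the three substrips of $S$ is $\bar f=f_S+W$, where

$$W(t)=\sum_{g\le t,\ Y_g\in S}c_g\zeta_g.$$

Given $\mathcal F_j$, the $\zeta_g$ are independent and uniform on $\{-1/3,0,1/3\}$. Let $t_b$ be the first maximizer of $f_S$ on $J_b$, which is $\mathcal F_j$-measurable. By convexity, the three new boxes contribute at least

$$3\big(\max_J\bar f-\operatorname{avg}_J\bar f\big)\ge\sum_{b=1}^3\big(\bar f(t_b)-\operatorname{avg}_{J_b}\bar f\big)+|\bar f(t_3)-\bar f(t_1)|$$

to $\Phi_{j+1}$. The right side equals the contribution of the three old boxes to $\Phi_j$, plus

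$$Z_{J,S}=\sum_{b=1}^3\big(W(t_b)-\operatorname{avg}_{J_b}W\big)+|\bar f(t_3)-\bar f(t_1)|.$$

Thus $\Phi_{j+1}-\Phi_j\ge Z_j:=\sum_{J,S}Z_{J,S}$.

*Step 2: drift and fluctuations.* The first term of $Z_{J,S}$ has conditional mean zero. The expression inside the absolute value is the symmetric variable $\sum_{g\in R}c_g\zeta_g$, taken over the *middle box* $R=J_2\times S$, plus a conditionally independent term. Use Jensen's inequality, $\mathbb E|\zeta_g|=2/9$, and Khintchine's inequality $\mathbb E|\sum\pm c_g|\ge\|c\|_2/\sqrt2$. These give

$$\mathbb E[Z_{J,S}\mid\mathcal F_j]\ge\|c_R\|_2/7,$$

where $c_R$ is the restriction of $c$ to $R$.

For a uniformly chosen label, the number of levels $j<\ell$ at which it lies in a middle box is Binomial$(\ell,1/3)$. Summing over the middle boxes of all these levels, for large $m$,

$$\sum_R\|c_R\|_1\ge\alpha N\ell/3-N\sqrt\ell\ge\alpha N\ell/4.$$

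Since $|c_g|\le1$, we have $\|c_R\|_1\le\|c_R\|_2^{1/2}N_R^{3/4}$. On $\mathcal E$, the Cauchy–Schwarz inequality then gives $\sum_R\|c_R\|_2\ge\alpha^2N\ell/(64\sqrt M)$. Hence, on $\mathcal E$,

$$\sum_{j<\ell}\mathbb E[Z_j\mid\mathcal F_j]\ge2x,\qquad x:=\beta N\ell/\sqrt M.$$

Each $\zeta_g$ enters only one $Z_{J,S}$ and can change it by at most 2. The bounded-differences inequality gives

$$\mathbb E\big[\exp\{-\theta(Z_j-\mathbb E[Z_j\mid\mathcal F_j])\}\mid\mathcal F_j\big]\le\exp(\theta^2N/2).$$

Iterating over $j$ and optimizing over $\theta$,

$$\Pr\Big(\mathcal E,\ \sum_{j<\ell}Z_j\le x\Big)\le\exp\Big(-\frac{x^2}{2N\ell}\Big)\le(3q)^{-2N}.$$

Whenever $\sum_jZ_j>x$, the bounds on $\Phi_j$ yield

$$\|c\|_{\mathcal Q}\ge\frac{\beta\ell\sqrt M}2\ge\frac{\beta^2k^{3/2}}{20\sqrt{\log3q}}. \tag{S.3}$$

*Step 3: real weights.* The cube $[-1,1]^N$ contains at most $(3q)^N$ points of $q^{-1}\mathbb Z^N$. By a union bound, some realization with distinct $Y_g$ satisfies (S.3) for every such point with $\|c\|_1\ge\alpha N$. Fix that realization.

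Now take any $c\in[-1,1]^N$ with $\|c\|_1\ge2\alpha N$. Lemma S.A.1, applied to $qc$, gives a grid point $\tilde c$ in the cube with $\|\tilde c\|_1\ge\alpha N$ and $\|c-\tilde c\|_{\mathcal Q}\le2C_0k^{3/2}/q$. Choose $q$ so that this error is at most half the right side of (S.3). Then $\|c\|_{\mathcal Q}\ge\Lambda$, where $\Lambda$ is a universal positive multiple of $k^{3/2}$. By homogeneity,

$$\|c\|_1\le2\alpha N\|c\|_\infty+(N/\Lambda)\|c\|_{\mathcal Q}\qquad\text{for all }c\in\mathbb R^N. \tag{S.4}$$

*Step 4: extraction.* Read (S.4) as an inequality between support functions. It says that every $s\in\{-1,1\}^N$ can be written as $s=r+v$, where $\|r\|_1\le2\alpha N$ and $c'v\le(N/\Lambda)\|c\|_{\mathcal Q}$ for all $c$.

The set $E(s)=\{g:|r_g|>1/2\}$ has at most $N/100$ elements, and there are at most $2^{0.09N}$ such sets. So some set $E$ is shared by at least $2^{0.91N}$ sign vectors. These have at least $2^{0.9N}$ distinct restrictions to the complement of $E$.

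The Sauer–Shelah lemma states that a family of more than $\sum_{j<m}\binom Nj$ sign vectors of length at most $N$ realizes every sign pattern on some $m$ coordinates. Here $\sum_{j<m}\binom Nj\le2^{0.82N}$, because $m\le N/4$. So our family realizes every pattern on a set $T$ of $m$ groups disjoint from $E$.

Given $c$ supported on $T$, choose $s$ in the family with the signs of $c$ on $T$. Then

$$\|c\|_1/2\le c'v\le(N/\Lambda)\|c\|_{\mathcal Q}.$$

The rankings induced on $T$ have the required property. ∎

### S.A.3 Proofs in Section 5

**Proof of Theorem 5.1.** Integrate (S.2) over $z\in\mathcal Z$. By Assumption 4(ii), $b'M_nb$ is bounded away from zero over unit vectors $b$. Since $c_i$ and $X_g$ are bounded, Assumptions 4(i) and 4(iv) give $n^{-1}\sum_ic_i\hat X_i'=M_n+o_p(1)$. Therefore

$$\hat\gamma-\gamma_0=(M_n+o_p(1))^{-1}\,n^{-1}\sum_ic_i\epsilon_i.$$

Assumption 2 implies $P_{a(z)}(z)\le1/(\rho m)$ on $\mathcal Z$. Theorem 3.1 and (4.1) then give $\|\mathbb E[c_i\epsilon_i]\|\le CD_m/m$. The summands are i.i.d. with bounded fourth moments, which proves the rate.

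By the Cauchy–Schwarz inequality, $(b'M_nb)^2\le d\,\mathbb E[(b'c_i)^2]$. With Assumption 4(iii), this bounds the eigenvalues of $\Omega_n$ away from zero. Also $\operatorname{Var}(c_i\epsilon_i)=\Omega_n+o(1)$. If $\sqrt nD_m/m\to0$, the mean is negligible, and Lyapunov's central limit theorem completes the proof. ∎

**Proof of Theorem 5.2.** The structures in the proof of Theorem 4.2 with $\gamma_0=\pm\Delta$, where $\Delta=\kappa D_m/m$, generate the same data. Under one of them, the error is at least $\Delta$ with probability at least $1/2$.

Next use Step 3 of that proof with $Q=\mathcal G$ and an independent standard normal $\epsilon_i$. The sample laws under $\gamma_0=0$ and $\gamma_0=n^{-1/2}$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under one of them, the error is therefore at least $n^{-1/2}/2$ with probability at least $1/4$.

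All four structures satisfy the stated assumptions with universal constants, and $\max\{\Delta,n^{-1/2}/2\}\ge(n^{-1/2}+\Delta)/4$. ∎
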